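# Convergence of a derivative-free nonmonotone line search to global minimizers: logarithmic tolerances and Benford's law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the line search of Diniz-Ehrhardt, Martínez and Raydan when its tolerances $\eta_k$ decrease to zero without being summable. Isotropic random directions are used with probability $p>0$, and bounded gradient-related directions otherwise. The objective is coercive and has finitely many critical values. Its gradient is Lipschitz and bounded away from zero at infinity, and the directions are too short to jump over barriers.

Suppose that the random lengths have at least polynomial mass near zero and obey Benford's law in the base given by the backtracking factor. We prove that the iterates approach the global minimizers in probability if $\limsup\eta_k\ln k>\kappa D$, and can be trapped if $\limsup\eta_k\ln k<\kappa D$. Here $D$ is the depth of the deepest non-global well and $\kappa$ is explicit. Benford's law cannot be dropped. For any other bounded law of the lengths, and memory one, there is a smooth objective on which every nonincreasing vanishing tolerance sequence fails.

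**Keywords:** global minimization, derivative-free methods, nonmonotone line search, simulated annealing, Benford's law.

## 1 Introduction

We look for global solutions of

$$\text{Minimize } f(x)\quad\text{subject to}\quad x\in\mathbb R^n,\tag{1}$$

where $n\ge2$ and only values of the smooth function $f$ can be computed.

Diniz-Ehrhardt, Martínez and Raydan (DMR) [5] combined the techniques of Grippo, Lampariello and Lucidi (GLL) [9] and of Li and Fukushima [12] in the acceptance test

$$f(x_k+\alpha d_k)\le\bar f_k+\eta_k-\beta\alpha^2.\tag{2}$$

Here $\bar f_k$ is the largest of the last $M$ function values. Since $\eta_k>0$, backtracking succeeds along any direction, even a random one that points uphill.

Section 2.1 of [5] asks whether occasional random directions add anything to a gradient type method, and whether convergence to global minimizers can be proved. The former question is left to experiments. The latter receives a counterexample, under the standing assumption $\sum\eta_k<\infty$.

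Escaping from local minimizers remains a main motivation for nonmonotone line searches. Grapiglia and Sachs [8] removed summability for descent directions and proposed a rule inspired by the Metropolis test. Aminifard and Grapiglia [2] designed a method for functions with spurious minimizers. Ding, Tran and Vicente [4] obtained complexity bounds for direct search with GLL memory. The theorems in these papers concern stationarity, and the evidence about better minimizers is numerical.

For simulated annealing, Hajek [10] showed on finite spaces that the critical logarithmic schedule is determined by the depth of the deepest non-global well. Continuous and nonreversible counterparts include [11, 13]. In these results a temperature is built into the dynamics. Test (2) is deterministic, and is closer to threshold accepting [6], whose classical convergence theorem [1] does not construct the thresholds. Processes with small noise generally concentrate on the minimizers of a quasi-potential [7], which need not minimize $f$.

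We determine when test (2) selects the right minimizers. Let $\tau$ be the backtracking factor and $p$ the probability of a random direction, and define $\kappa>0$ by

$$\frac p2\int_0^1\exp(\kappa\tau^y)\,dy=1.\tag{3}$$

Under the regularity and locality assumptions A1–A3 of Section 2, we prove the following.

- If the random lengths obey Benford's law in base $1/\tau$, the critical value of $\limsup\eta_k\ln k$ for nonincreasing vanishing tolerances is $\kappa D$ (Theorem 1). This holds for every $M$, and the gradient type directions may depend on the whole history. The case of equality is not decided.
- For the same lengths and a small constant tolerance $\eta$, the time averages have the exponential order of the Gibbs law at temperature $\eta/\kappa$ (Theorem 2).
- If Benford's law fails and $M=1$, one smooth function defeats all nonincreasing vanishing tolerances (Theorem 3). This applies to directions uniform on a sphere or in a ball.

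The process is not Markovian in general, so we work directly with expected numbers of visits. Section 2 contains the algorithm and the basic estimates, and Section 3 describes the numbers of visits. Convergence is proved in Section 4 and the necessity of Benford's law in Section 5. Section 6 applies the theory to discrete gradient methods.

**Notation**

We write $g=\nabla f$ and $t^+=\max\{t,0\}$. The norm is Euclidean and $B(x,r)$ is an open ball. Conditioning on the past up to $x_k$ is denoted by $P_k$ and $E_k$. The constant $C$ may change from line to line. We normalize $\min f=0$; the algorithm does not use this value.

## 2 Model line-search algorithm and basic estimates

Fix $\tau\in(0,1)$, $p\in(0,1]$, $\beta,\Delta>0$ and an integer $M\ge1$. Let $R$ be a random variable in $(0,\Delta]$, and let $u$ be independent of $R$ and uniform on the unit sphere. The tolerances $\eta_k>0$ are deterministic.

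**Algorithm 1.** (Model algorithm)

**Step 1.** *Choose the direction.* With probability $p$, set $d_k=R_ku_k$, where $(R_k,u_k)$ is a copy of $(R,u)$. The coin and the copy are independent of each other and of the past. Otherwise set $d_k=\hat d_k$, a direction computed from the past.

**Step 2.** *Backtrack.* Let $\alpha_k$ be the first of $1,\tau,\tau^2,\dots$ that satisfies (2). Set $x_{k+1}=x_k+\alpha_kd_k$.

Apart from summability, this is an instance of Algorithm 1 of [5]. We always assume A1 and A2 below. The use of A3 and A4 will be indicated.

**A1.** The function $f$ is coercive and has finitely many critical values, $\liminf_{\|x\|\to\infty}\|g(x)\|>0$, and $g$ is $L$-Lipschitz with $L\Delta^2\le2\beta$.

**A2.** We have $\|\hat d_k\|\le\Delta$. For every $\gamma>0$ there is $\omega(\gamma)\in(0,\Delta\gamma]$ such that $\|g(x_k)\|\ge\gamma$ and $\eta_k\le\omega(\gamma)$ imply $\langle g(x_k),\hat d_k\rangle\le-\omega(\gamma)$.

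**A3.** For some $\nu>0$ and all small $r>0$, $P(R\le r)\ge r^\nu$.

**A4.** (Benford's law.) The fractional part of $\log_\tau R$ is uniform on $[0,1)$.

**Remark 1.** A3 and A4 hold for $R=\Delta\tau^{J+U}$, where $U$ is uniform on $[0,1]$ and, independently, $P(J=j)=2^{-j-1}$ for $j\ge0$. What we use of A4 is its classical scale invariance [3]. Given the rest of A1, the critical values are automatically finite in number if $f$ is Morse or real analytic.

An interval in $(0,\infty)$ is *regular* if it contains no critical value. A *well of height* $h$ is a connected component $\Omega$ of $\{f<h\}$, and its *depth* is $h-\min_\Omega f$. Following [10], let $D$ be the supremum of the depths of the wells without global minimizers, with $D=0$ if there are none.

If $[a,h)$ is regular, the flow of $-g/\|g\|^2$ retracts $\Omega$ onto $\Omega\cap\{f\le a\}$, so this compact set is connected. Taking $h=\infty$ shows that sublevel sets above all critical values are connected. Hence $D<\infty$.

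Set $q_k=\langle g(x_k),d_k\rangle$ and $\theta_k=\bar f_k-f(x_k)+\eta_k$. Test (2) reads $\phi_k(\alpha)\le\theta_k$, where $\phi_k(\alpha)=f(x_k+\alpha d_k)-f(x_k)+\beta\alpha^2$. By A1, $\phi_k$ is convex and

$$q_k\alpha\le\phi_k(\alpha)\le q_k\alpha+2\beta\alpha^2.\tag{4}$$

Convexity gives

$$f\le\bar f_k+\eta_k\ \text{ on the segment }[x_k,x_{k+1}],\qquad\bar f_{k+1}\le\bar f_k+\eta_k.\tag{5}$$

Thus barriers cannot be jumped over. Since the trial preceding $\alpha_k$ was rejected,

$$\alpha_k=1\quad\text{or}\quad q_k\alpha_k/\tau+2\beta(\alpha_k/\tau)^2>\theta_k.\tag{6}$$

So $\alpha_k$ is bounded away from zero if $q_k\le-\omega<0$, and also if $\theta_k\ge\sigma>0$ and $q_k\le C$. For a random direction with $R_k\ge r$ and $\langle g(x_k),u_k\rangle\le s$, where $s\ge0$, (6) gives

$$\|x_{k+1}-x_k\|\ge\min\Big\{r,\ \frac{\tau\eta_k}{2s},\ \tau r\sqrt{\frac{\eta_k}{4\beta}}\Big\}.\tag{7}$$

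A *run* is Algorithm 1 started from any point and any stored function values, with any rule satisfying A2 for the given $\omega(\cdot)$. It is an *$N$-run* if $N\le1/\eta_k\le N+1$ for all $k$. Conditionally on the past at a stopping time, the remainder of a run is a run. A finite piece of an $N$-run can be extended by keeping the tolerance fixed and using steepest descent directions of length $\Delta$. Estimates below are for large $N$ and are uniform over runs.

Define

$$S_a=\inf\{k:\bar f_k\le a\},\qquad T_b=\inf\{k:\bar f_k>b\}.$$

An *excursion above $a$* starts at iteration $j$ if $\bar f_j\le a<\bar f_{j+1}$, and ends when $\bar f_k\le a$ again. At its start, $\bar f_{j+1}=f(x_{j+1})\le a+\eta_j$. It *exceeds* $b$ if $\bar f_k>b$ before it ends.

**Lemma 1.** *In each statement there is $\delta>0$ for which the conclusion holds whenever the tolerances are small enough.*

*(a) Given $F,\alpha_*>0$, if $\bar f_k\le F$ and $\alpha_k\ge\alpha_*$, then $\bar f_{k+M}\le\bar f_k-\delta$.*

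*(b) Given a closed regular interval $I$, possibly unbounded, if $\bar f_k\in I$, then $P_k(\bar f_{k+M}\le\bar f_k-\delta)\ge\delta$.*

*Proof.* Let $\eta$ bound the tolerances. For $k\le j<k+M$,

$$f(x_{j+1})\le\bar f_k+M\eta-\beta\alpha_j^2.\tag{8}$$

Let $G$ bound $\|g\|$ within distance $\Delta$ of $\{f\le F\}$. Suppose that $f(x_j)\le\min\{F,\bar f_k-\sigma\}$ with $\sigma>0$. If $\alpha_j\le\sigma/(2G\Delta)$, then $f(x_{j+1})\le\bar f_k-\sigma/2$. Otherwise we use (8). In both cases, for small $\eta$, we get $f(x_{j+1})\le\bar f_k-\sigma'$ with $\sigma'=\sigma'(\sigma,F)>0$. Starting from (8) with $j=k$ and repeating this observation proves (a).

For (b), let $F=\min I$. Choose $\sigma$ so that $\|g\|$ is bounded away from zero wherever $f$ is within $\sigma$ of $I$. If $f(x_j)\le F-\sigma$, the observation applies. Otherwise, with probability bounded away from zero, $q_j$ is below a fixed negative number, and (6) and (8) apply. So, with probability bounded away from zero, all $M$ new values are at most $\bar f_k-\delta$. □

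For small tolerances, part (b) has two consequences. If $I$ is compact and regular, then

$$P(\bar f_k\in I\text{ for all }k\le m)\le Ce^{-m/C}.\tag{9}$$

Next, fix $F$ above all critical values. While $\bar f_k>F$, we have $E_k\bar f_{k+M}\le\bar f_k-\delta^2/2$, so $ES_F\le C\bar f_0$. Applying this to each excursion above $F$ gives, for every stopping time $T$,

$$ET\le C\big(1+\bar f_0+E\,\#\{k<T:f(x_k)\le F+1\}\big).\tag{10}$$

We now compute the cost of climbing. For $t>0$, let $\xi(t)$ be the unique number in $(\tau,1]$ of the form $\tau^jt$, $j\in\mathbb Z$. The variable $Z=R\langle u,e_1\rangle$ is symmetric and has no atoms. For $s>0$, define $\kappa(s)$ by

$$\Lambda(\kappa(s),s)=1,\qquad\Lambda(\lambda,s)=p\,E\big[e^{\lambda\xi(sZ)};\,Z>0\big].$$

Then $\kappa(\cdot)$ is continuous, $\kappa(\tau s)=\kappa(s)$, and $\ln2\le\kappa(s)\le\kappa_+:=\tau^{-1}\ln(2/p)$. Moreover,

$$\Lambda(\lambda+\varepsilon,s)\ge e^{\varepsilon\tau}\Lambda(\lambda,s)\qquad(\varepsilon>0).\tag{11}$$

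Under A4, $\log_\tau\xi(s|Z|)$ is uniform for every $s$, so $\kappa(s)$ is the constant $\kappa$ of (3).

**Lemma 2.** *Let $[a,b]$ be regular and $\ln2\le\lambda\le\kappa_+$. Consider a run with $a<\bar f_0\le b$ and all tolerances at most $1/N$. Assume that $\kappa(\|g(x_k)\|/\theta_k)\ge\lambda$ whenever $k<\min\{S_a,T_b\}$ and $g(x_k)\ne0$. Then, uniformly in $\lambda$,*

$$P(T_b<S_a)\le\exp\big(-N\lambda(b-\bar f_0)+o(N)\big).$$

*Proof.* Fix small $\varepsilon,\varepsilon'>0$ and put $\lambda'=\lambda-\varepsilon$. Choose $\sigma,\gamma>0$ with $\|g\|\ge\gamma$ on $\{a-\sigma\le f\le b\}$. Choose $0<\omega\le\omega(\gamma)$ with $P(\gamma|Z|<\omega)\le\varepsilon'$. Then reduce $\sigma$ so that $\beta\sigma/\omega^2\le\varepsilon'$.

Let $k<\min\{S_a,T_b\}$. Call iteration $k$ *long* if $\theta_k>\sigma$ or $q_k\le-\omega$. By (6) and Lemma 1(a), a long iteration gives $\bar f_{k+M}\le\bar f_k-\delta$.

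If the iteration is not long, then $\|g(x_k)\|\ge\gamma$ and, by A2, the direction is random. The case $|q_k|<\omega$ has conditional probability at most $\varepsilon'$. If $q_k\ge\omega$, put $\xi_k=\xi(q_k/\theta_k)$. By (4), $\alpha_kq_k\le\theta_k$. Since $\alpha_k$ is a power of $\tau$, this implies $\alpha_kq_k\le\theta_k\xi_k$. Hence

$$f(x_{k+1})-f(x_k)\le\theta_k\xi_k',\qquad\xi_k'=\min\{1,\xi_k+\varepsilon'\}.$$

Subtracting $\bar f_k-f(x_k)=\theta_k-\eta_k\ge0$ gives $\bar f_{k+1}-\bar f_k\le\eta_k\xi_k'$.

Let $k'=k+M$ after a long iteration, and $k'=k+1$ otherwise. By (11),

$$E_k\,e^{\lambda'N(\bar f_{k'}-\bar f_k)}\le e^{-\lambda'N\delta}+\varepsilon'e^{\lambda'}+e^{\lambda'\varepsilon'-\varepsilon\tau}\le1,$$

provided that $\varepsilon'$ is small in terms of $\varepsilon$, and $N$ is large.

So $e^{\lambda'N\bar f_k}$ is a supermartingale along the times $0,0',0'',\dots$, stopped at the first of them that is at least $\min\{S_a,T_b\}$. If $T_b<S_a$, the last of these times not after $T_b$ has $\bar f_k>b-M/N$. The maximal inequality gives the result, since $\varepsilon$ is arbitrary. □

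**Lemma 3.** *For $\varepsilon\in(0,1)$ there is $C_\varepsilon$, independent of $f$, with the following property. Let $\|g\|\ge\gamma>0$ on $\{a\le f\le b\}$, and consider an $N$-run with $\bar f_0=f(x_0)\in[a,b)$. Assume that $\kappa(\|g(x)\|/\eta_k)\le\lambda$ for all $k$ and all $x\in\{a\le f\le b\}$ within distance $C_\varepsilon(b-a)/\gamma$ of $x_0$. Then, with probability at least*

$$\exp\big(-(\lambda+\varepsilon)(N(b-a)+1)\big),$$

*the values $f(x_k)$ increase until they enter $[b,b+1/N]$, in $O(N)$ steps of length $O(1/N)$.*

*Proof.* We may assume $\lambda\le\kappa_+$. Suppose that $\theta_k=\eta_k$. Call iteration $k$ *good* if its direction is random and

$$R_k\ge\omega,\qquad\langle g(x_k),u_k\rangle\ge\omega\|g(x_k)\|,\qquad\xi_k:=\xi(q_k/\eta_k)\le1-\omega.$$

The law of $\log_\tau|Z|$ modulo 1 has no atoms. Therefore the probability of a random direction with $q_k>0$ that is not good tends to zero with $\omega$, uniformly in the state and in $f$.

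In a good iteration, $\xi_k\eta_k/q_k$ is a power of $\tau$ of order $1/N$. By (4), it is accepted and all larger powers are rejected. Hence

$$N\big(f(x_{k+1})-f(x_k)\big)=\xi_k+O(1/N),\qquad\|x_{k+1}-x_k\|\le\frac1{N\gamma\omega},$$

and $\theta_{k+1}=\eta_{k+1}$. At most $2N(b-a)/\tau$ consecutive good iterations are needed to reach level $b$. They remain within the stated distance if $C_\varepsilon=2/(\tau\omega)$.

By (11), we can choose $\omega$ in terms of $\varepsilon$ so that, for large $N$,

$$E_k\big[e^{(\lambda+\varepsilon)N(f(x_{k+1})-f(x_k))};\text{ good}\big]\ge1.$$

Multiply $e^{(\lambda+\varepsilon)Nf(x_k)}$ by the indicator that all previous iterations were good, and stop when $f(x_k)\ge b$. This is a submartingale. Its final value is at most $e^{(\lambda+\varepsilon)(Nb+1)}$, and is zero unless the climb is completed. Comparing expectations proves the claim. □

## 3 Expected numbers of visits

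In this section A3 and A4 hold. For each $N$ in a sequence tending to infinity, take any $N$-run, any stopping time $T$ and any weight $\pi_N\in(0,1]$. The weight is 1 unless otherwise stated. Define

$$\mu_N(A)=\pi_N\,E\,\#\{k<T:x_k\in A\},$$

$$W(A)=\limsup_N\frac{\ln(1+\mu_N(A))}{N},\qquad w(x)=\inf_{r>0}W(B(x,r)).$$

The function $w\ge0$ is upper semicontinuous. We have $W(A\cup A')=\max\{W(A),W(A')\}$. Hence, for compact $Q$, the infimum of $W$ over the neighborhoods of $Q$ is $\max_Qw$.

The next result says that $w/\kappa$ is the depth of water in a collection of lakes resting on the graph of $f$.

**Proposition 1.** *Assume that $w$ is finite at some point. Then $w$ is finite and continuous. If $w(x)>0$ and $h=f(x)+w(x)/\kappa$, then $w=\kappa(h-f)$ on the whole well of height $h$ that contains $x$.*

*Proof.* Suppose that, from every state with $x_k\in A$, the run visits $A'$ within $CN$ iterations with probability at least $e^{-Nt-o(N)}$, where $t\ge0$. The number of indices $k<T$ followed by such a visit is at most $(CN+1)(1+\#\{k<T:x_k\in A'\})$. Taking expectations,

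$$W(A')\ge W(A)-t.\tag{12}$$

*Step 1: a local estimate.* We claim that, for $x,y$ in a bounded set and small $\ell=\|y-x\|$,

$$w(y)\ge w(x)-C\big((f(y)-f(x))^++\ell^2\big)\ln(1/\ell).\tag{13}$$

Start in $B(x,\ell^2)$. Require random directions with $\|u_k-(y-x)/\ell\|\le\ell$ and $r\le R_k\le\ell^2$, until the total length of the steps reaches $\ell$. By A3, for a suitable $r=r(\ell)>0$, each requirement has probability at least $\ell^C$. These iterates stay in $B(x,2\ell)$ and finish in $B(y,4\ell^2)$.

Along the way, $\langle g(x_k),u_k\rangle\le s:=(f(y)-f(x))^+/\ell+C\ell$. By (7), at most $CNs\ell$ steps are needed. So (12) proves (13) with $w(y)$ replaced by $w(y_1)$, for some $y_1$ with $\ell_1=\|y_1-y\|\le4\ell^2$.

Repeat the argument from $y_1$ toward $y$, and so on. We obtain $y_i\to y$ with $\ell_{i+1}\le4\ell_i^2$. The additional loss is at most $C\sum_{i\ge1}\ell_i\ln(1/\ell_i)\le C\ell^2\ln(1/\ell)$. Upper semicontinuity gives (13).

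By (13), an infinite value of $w$ would propagate everywhere. So $w$ is finite and continuous. Put $H=f+w/\kappa$.

*Step 2: between critical values.* Let $v$ be a critical value and $v'$ the next one, with $v'=\infty$ if there is none. Call a component of $\{v<f<v'\}$ a *band*. The flow of $g/\|g\|^2$ identifies a band with the product of $(v,v')$ and a compact connected $C^1$ level hypersurface.

Summing (13) over fine partitions shows that $w$ does not decrease along a Lipschitz curve on which $f$ does not increase. Thus, on each band, $w$ is a nonincreasing function of $f$.

Near a point of the band, require $M-1$ random directions with $R_k\le1/N$ and $\langle g(x_k),u_k\rangle\ge\|g(x_k)\|/2$. By A3, this has probability $e^{-o(N)}$. Each of these steps increases $f$, so afterwards $\bar f_k=f(x_k)$. Lemma 3 and (12) now show that $w$ decreases by at most $\kappa(b-a)$ between levels $a<b$ of the band. Therefore, on each band, $H$ is a nondecreasing 1-Lipschitz function of $f$.

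*Step 3: counting crossings.* Let $\Omega$ be a well of height $v'$. For $v<h<v'$, let $\hat H(h)$ be the maximum of $H$ on $\Omega\cap\{f=h\}$. We claim that

$$\hat H(h)\le\max\{h,\hat H(a)\}\qquad(v<a<h<v').\tag{14}$$

Choose $a<b<h<h'<h''<v'$, and put $V=\Omega\cap\{b<f<h'\}$. Call a time *low* if $x_k\in\Omega$ and $\bar f_k\le a$.

From any visit to $V$, a low time follows within a bounded number of iterations with probability bounded away from zero. Indeed, $M$ sufficiently short directions make $\bar f_k<h''$, and then Lemma 1(b) applies repeatedly. By (5), these iterates stay in $\Omega$.

Split the visits to $V$ into groups separated by low times. Conditionally on its beginning, each group has bounded expected size. By (5), each group except the first is preceded by its own excursion above $a$ that starts in $\Omega$ and exceeds $b$. Lemma 2 yields

$$\mu_N(V)\le C+e^{-N\kappa(b-a)+o(N)}\big(1+\mu_N(\Omega\cap\{a<f\le a+1/N\})\big).$$

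Taking exponential rates and letting $b\uparrow h$ gives (14).

*Step 4: passing critical values.* We prove that $\max\{H,h\}$ is constant on every well of height $h$. This is vacuous for $h=0$. Assume it for $h=v$. We prove it for all finite $h\in(v,v']$.

Define $\tilde H$ on $\Omega$ as follows. Where $f\le v$, set $\tilde H=\max\{H,v\}$. On each band, let $\tilde H$ be the limit of $H$ as $f\downarrow v$. Then $\tilde H$ is locally constant outside $Y=\{f=v\}$, and equals $H$ on $Y$.

Take a short segment in $\Omega$, of length $\ell$. If it misses $Y$, then $\tilde H$ is constant on it. Otherwise, by continuity of $H$, the values of $\tilde H$ at its ends equal the values of $H$ at its first and last points in $Y$. By (13), these differ by at most $C\ell^2\ln(1/\ell)$. Thus $\tilde H$ has zero derivative everywhere, and equals a constant $H_0$ on $\Omega$.

On the bands of $\Omega$, Step 2 gives $H\ge\max\{f,H_0\}$ and $\hat H(a)\le H_0+a-v$. Letting $a\downarrow v$ in (14), we obtain $H=\max\{f,H_0\}$ there. So $\max\{H,h\}=\max\{H_0,h\}$ on $\Omega\cap\{f<h\}$, which completes the induction.

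Finally, let $w(x)>0$. For $f(x)<h<H(x)$, we have shown that $H=H(x)$ on the well of height $h$ containing $x$. The union of these wells is the well of height $H(x)$ containing $x$. □

The sequence of runs is arbitrary. Hence upper bounds deduced from Proposition 1 are uniform over runs: otherwise we would apply it to a sequence violating the bound. Let $v_1$ be the least positive critical value, with $v_1=1$ if there is none.

**Proposition 2.** *Let $0<a<v_1$ and $a<h\le\infty$. Every $N$-run satisfies*

$$E\min\{S_a,T_h\}\le C\bar f_0+\exp\big(N\kappa\min\{D,(h-v_1)^+\}+o(N)\big).\tag{15}$$

*If $h<\infty$ and $\bar f_0\le a+1/N$, then*

$$P(T_h<S_a)\le\exp\big(-N\kappa(h-a)+o(N)\big).\tag{16}$$

*Proof.* Near a global minimizer, $M$ short directions produce $\bar f_k\le a$ with probability bounded away from zero. So $w$ vanishes at the global minimizers whenever $T\le S_a$.

Take $T=\min\{S_a,T_h\}$. Then $w$ also vanishes on $\{f>h\}$. A well given by Proposition 1 therefore contains no global minimizer, has bottom at least $v_1$, and has height at most $h$. Thus $w\le\kappa\min\{D,(h-v_1)^+\}$, and (10) gives (15).

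For (16), let $[a',b']\subset(a,h)$ be regular. Choose $b''>b'$ with $[a',b'']$ regular, and let $\Omega$ be the union of the wells of height $b''$ that contain global minimizers. Since $f(x_0)<v_1$, the run starts in $\Omega$. By (5), it stays there until $T_{b'}$.

On the event $T_{a'}<S_a$, restart the run at $T_{a'}$ and take $T=\min\{S_a,T_{b'}\}$. Every point of $\Omega\cap\{f=a'\}$ is connected to a global minimizer within $\{f\le a'\}$. By Proposition 1, $w$ vanishes at all these points. So the expected number of excursions above $a'$ before $T$, including the initial one, is $e^{o(N)}$. By Lemma 2, the conditional probability of $T_{b'}<S_a$ is at most $e^{-N\kappa(b'-a')+o(N)}$.

Multiply these bounds over finitely many disjoint regular intervals whose total length is arbitrarily close to $h-a$. □

## 4 Convergence to global minimizers

Let $\{\eta_k\}$ be nonincreasing with limit zero, and put

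$$c=\limsup_{k\to\infty}\eta_k\ln k\in[0,\infty].$$

For an integer $N$, let $k_N$ be the first $k$ with $1/\eta_k\ge N$. The iterations $k_N\le k<k_{N+1}$ form *epoch* $N$, which is a piece of an $N$-run.

If $c'>c$, every late epoch has at most $e^{c'N}$ iterations. If $0<c'<c$, the sequence $k_Ne^{-c'N}$ is unbounded. Considering its record values, we find infinitely many $N$ with

$$k_{N+1}-k_N\ge\max\{e^{c'N},\,(1-e^{-c'})k_{N+1}\}.\tag{17}$$

**Theorem 1.** *Assume A1–A4, and let $\{\eta_k\}$ be nonincreasing with limit zero.*

*(a) If $c>\kappa D$, then for every $x_0$ we have $f(x_k)\to\min f$ in probability. Hence the distance from $x_k$ to the set of global minimizers tends to zero in probability.*

*(b) If $c<\kappa D$, there is a nonempty open set of initial points from which, with positive probability, all iterates remain in a well without global minimizers.*

*Proof.* (a) Fix $0<a<v_1/3$. We show that $P(\bar f_k>2a)\to0$.

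Take $\kappa D<c'<c$ and consider the epochs satisfying (17). By (5), $\bar f_{k_N}\le f(x_0)+\sum_{j<k_N}\eta_j=o(k_{N+1})$. By (15) with $h=\infty$ and Markov's inequality, the probability that $\bar f_k\le a$ at some time in such an epoch tends to 1. So, almost surely, $\bar f_k\le a$ infinitely often.

For $k_N<t\le k_{N+1}$, let $\mathcal E(N,t)$ be the event that an excursion above $a$ starts at an iteration $j\in[k_N,t)$, has not ended at time $t$, and exceeds $2a$ at some time, possibly after $t$. We claim that, uniformly in $t$,

$$P(\mathcal E(N,t))\le e^{-N\kappa a+o(N)}.\tag{18}$$

Condition on a start at $j$, restart the run at $j+1$, and put $m=t-j-1$. Choose an integer $I\ge2$ with $(I-2)a\ge D$. Set $h_i=(i+1)a$ for $1\le i<I$, and $h_I=\infty$. Split the event according to the index $i$ for which

$$ia<\max_{k\le m}\bar f_k\le h_i.$$

We bound the probability of the $i$-th part in two ways. First, it is at most

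$$p_i=\exp\big(-N\kappa a\max\{1,i-1\}+o(N)\big).$$

For $i\ge2$ this is (16). For $i=1$ it is Lemma 2, which permits the smaller tolerances used after the epoch.

Second, the $i$-th part implies $T:=\min\{S_a,T_{h_i}\}>m$. In an $N$-run, (15) bounds the expected time remaining until $T$, at any time $k<T$, by $C\bar f_k+t_i$. Here $t_i$ is a positive integer with

$$t_i=\exp\big(N\kappa a(i-2)^++o(N)\big).$$

Since $\bar f_k\le a+(k+1)/N$, we get $P(T>2k\mid T>k)\le C/N$ for $k\ge Nt_i$. Therefore $P(T>2^lNt_i)\le(C/N)^l$ for all $l\ge0$.

Let $J=\lceil N/\sqrt{\ln N}\rceil$. The sum over $m$ of the smaller of the two bounds is at most

$$2^JNt_ip_i+Nt_i\sum_{l\ge J}(2C/N)^l\le e^{-N\kappa a+o(N)}.$$

Summing over $i$ proves (18).

Now fix a large $N_0$, and suppose that $\bar f_k>2a$ with $k>k_{N_0}$. Either $\bar f_j>a$ for all $j\in[k_{N_0},k]$, or $\mathcal E(N,\min\{k,k_{N+1}\})$ occurs for some $N\ge N_0$. The probability of the first alternative tends to zero. Thus

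$$\limsup_kP(\bar f_k>2a)\le\sum_{N\ge N_0}e^{-N\kappa a/2}.$$

Letting $N_0\to\infty$ proves (a).

(b) Let $c<c'<\kappa D$. By the definition of $D$, we can choose a well $\Omega$ of height $b'$ without global minimizers, a minimizer $z$ of $f$ on $\Omega$, and numbers

$$f(z)+c'/\kappa<a<b<b'$$

with $[a,b']$ regular.

Consider $N$-runs starting in $\Omega$, with $T=\min\{T_b,\lceil e^{c'N}\rceil\}$. Then $w\le c'$. If $w$ were positive at a point of $\Omega\cap\{f=a\}$, Proposition 1 would give $w(z)>\kappa(a-f(z))>c'$. So the expected number of excursions above $a$ started before $T$ is at most $e^{o(N)}$. By Lemma 2,

$$P(\text{one of these excursions ever exceeds }b)\le e^{-N\kappa(b-a)+o(N)},\tag{19}$$

even if the tolerances later become smaller.

Choose $N_0$ so large that (19) applies to every epoch $N\ge N_0$, these bounds sum to less than $1/2$, and $b+1/N_0<b'$. Let $x_0\in\Omega\cap\{f<a\}$. By A3, with positive probability the first $k_{N_0}$ directions are so short that the iterates remain in this open set. Given that event, with probability at least $1/2$ no excursion ever exceeds $b$. By (5), the iterates then stay in $\Omega$. □

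**Theorem 2.** *Assume A1–A4, and let $\eta_k\equiv\eta$.*

*(a) Fix $x_0$, and let $K=K(\eta)$ be integers with $\eta\ln K\to\infty$ as $\eta\to0$. For every nonempty bounded open set $A$,*

$$\lim_{\eta\to0}\ \eta\ln\Big(\frac1K\sum_{k<K}P(x_k\in A)\Big)=-\kappa\Big(\inf_Af-\min f\Big).$$

*(b) For $0<a<v_1$, let $T^*$ be the first $k$ with $f(x_k)\le\min f+a$. For every $x_0$, $\limsup_{\eta\to0}\eta\ln ET^*\le\kappa D$. If $0<c'<\kappa D$, then $P(T^*\le e^{c'/\eta})\to0$ for a nonempty open set of initial points.*

*Proof.* Put $N=1/\eta$. Part (b) follows from (15) and (19).

For (a), choose $h$ above $\sup_Af$ and all critical values. Take $T=K$ and $\pi_N=e^{N\kappa h}/K$. Then $W(\mathbb R^n)=\kappa h$, and (10) shows that $w$ attains the maximum value $\kappa h$.

Apply Proposition 1 at a maximum point. The resulting well has height $h'\ge h$, so it is the whole set $\{f<h'\}$. At a global minimizer we get $\kappa h'\le\kappa h$. Hence $w=\kappa(h-f)$ on $\{f<h\}$, and $W(A)=\kappa(h-\inf_Af)$. This holds along every sequence $\eta\to0$, which proves the limit. □

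### 4.1 Discussion

The temperature $\eta/\kappa$ is produced by backtracking. An uphill direction gains a random fraction of $\eta$, whereas a downhill direction loses an amount that does not vanish with $\eta$. A climb therefore needs a long streak of uphill directions, and (3) gives its exponential cost. For $\tau=1/2$ we have $\kappa\approx0.95$ when $p=1$, and $\kappa\approx4.8$ for the value $p=0.05$ recommended in [5].

The constant does not depend on $n$, $\beta$ or $M$. Under our assumptions, a fixed GLL memory changes neither the threshold nor the exponent of the escape time.

The random directions are indispensable here. If $p=0$, every iteration in the proof of Lemma 2 is long. Then no fixed regular interval can be climbed once the tolerances are small. Any $p>0$ suffices for Theorem 1, and $\kappa\le\tau^{-1}\ln(2/p)$ grows only logarithmically as $p\to0$. This answers both questions recalled in the Introduction in the asymptotic sense. It is not a claim of practical efficiency, since escape times are exponential in $1/\eta$.

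## 5 Random directions that violate Benford's law

Without A4, the cost of climbing depends on the leading digits of $\|g\|/\eta_k$. Assumption A3 is not needed in this section.

**Lemma 4.** *If $\kappa(\cdot)$ is constant, then A4 holds.*

*Proof.* Let $\kappa_0$ be the constant. Let $\varphi$ be the 1-periodic function equal to $\exp(\kappa_0\tau^y)$ on $[0,1)$. Then $E\varphi(y+\log_\tau|Z|)$ is independent of $y$.

Since $\varphi$ is strictly decreasing on $[0,1)$, we have $\int_0^1\varphi(y)\sin(2\pi jy)\,dy>0$ for $j\ge1$. So no Fourier coefficient of $\varphi$ vanishes. Consequently $E|Z|^{it}=0$ for $t=2\pi j/\ln\tau$, $j\ne0$. But

$$E|Z|^{it}=E R^{it}\cdot\frac{\Gamma(n/2)\,\Gamma((1+it)/2)}{\sqrt\pi\,\Gamma((n+it)/2)},$$

and the last factor is nonzero. Hence all nontrivial Fourier coefficients of the law of $\log_\tau R$ modulo 1 vanish. □

**Theorem 3.** *Let $M=1$, and suppose that A4 fails. There are $f\in C^\infty(\mathbb R^n)$ satisfying A1 and a point $x_0$ with the following property. For every nonincreasing $\{\eta_k\}$ with limit zero, and every rule satisfying A2, $f(x_k)$ does not converge to $\min f$ in probability.*

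*Proof.* By Lemma 4,

$$\kappa_-:=\min_s\kappa(s)<\bar\kappa:=\int_0^1\kappa(\tau^y)\,dy.$$

We construct a global well that always has an exit of cost about $\kappa_-$, and a slightly shallower well whose exits all cost about $\bar\kappa$. We choose $\varepsilon$ small, then $s_0$ small, and then $\rho$ large. Put $a=2\varepsilon$ and $b=1-\varepsilon$.

*The function.* Take a smooth $\psi$ with $\psi=0$ on $(-\infty,-\varepsilon]$, $\psi(t)=t$ on $[\varepsilon,1-\varepsilon]$, $\psi=1$ on $[1+\varepsilon,\infty)$, and $0<\psi'\le1$ on $(-\varepsilon,1+\varepsilon)$. Take a smooth $\chi$ such that:

- $\chi=0$ on $(-\infty,0]$, $\chi'<0$ on $(0,t_0)$, and $\chi(t_0)=\varepsilon-1$;
- $\chi'>0$ on $(t_0,\infty)$, and $\chi'(t)=1$ for large $t$;
- $|\chi'|=\tau^{1+\chi}$ wherever $a\le1+\chi\le b$.

Such a function is obtained by solving the last equation on two intervals and joining the pieces. Define $f(0)=0$ and, for $x\ne0$,

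$$s(x)=s_0\tau^{\langle x,e_1\rangle^2/\|x\|^2},\qquad\zeta(x)=s(x)(\|x\|-\rho),$$

$$f(x)=\psi(\zeta(x))+\chi\big(s_0(\|x\|-2\rho)\big).$$

On $\{|\zeta|\le2\}$ we have $\nabla\zeta=s(x)x/\|x\|+O(1/\rho)$ and $\nabla^2\zeta=O(1/\rho)$. For fixed $\varepsilon$, the Hessian of $f$ is therefore $O(s_0^2)+O(1/\rho)$. The critical values are $0,\varepsilon,1$, and A1 holds.

Let $\Omega$ be the well of height 1 contained in $\{\|x\|>2\rho\}$. Its bottom is a sphere $\Sigma$ at level $\varepsilon$. We take $s_0$ so small that $2s_0\Delta<\varepsilon$ and $f<a$ within distance $\Delta$ of $\Sigma$. Below, the constants multiplying $\varepsilon$ are independent of $\varepsilon,s_0,\rho$.

*Leaving $\Omega$.* On $\Omega\cap\{a\le f\le b\}$ we have $\|g\|=s_0\tau^f$. Take a fine partition $a=h_0<\dots<h_J=b$, and put

$$\lambda_i=\min\{\kappa(s_0\tau^h/\eta):h_i\le h\le h_{i+1},\ N\le1/\eta\le N+1\}.$$

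By periodicity and uniform continuity, $\sum\lambda_i(h_{i+1}-h_i)\ge\bar\kappa-C\varepsilon$ for all large $N$.

Consider an excursion above $a$ in $\Omega$, in an $N$-run. After it passes $h_i$, the expected number of excursions above $h_i$ before leaving $(a,b]$ is bounded, by (9). Lemma 2 applies to each of them on $[h_i,h_{i+1}]$ with $\lambda=\lambda_i$, because $\theta_k=\eta_k$. Multiplying over $i$, the excursion exceeds $b$ with probability at most $e^{-N\lambda_{\rm out}}$, where $\lambda_{\rm out}=\bar\kappa-C\varepsilon$.

*Entering $\Omega$.* Consider an $N$-run starting in $\{f<\varepsilon\}$. Since $s$ takes all values in $[\tau s_0,s_0]$, there is a unit vector $e$ with $\kappa(Ns(e))=\kappa_-$.

Fix $r>0$ with $P(R\ge r)\ge1/2$. Call a random direction with $R_k\ge r$ *outward* if its angle with $x_k$ is at most $\pi/3$, and *inward* if its angle with $-x_k$ is at most $\pi/3$. Require, in order:

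1. inward directions until $\|x_k\|\le2\Delta$;
2. random directions with $R_k\ge r$ and $\|u_k-e\|\le1/\rho$, until $\zeta>-\varepsilon$;
3. outward directions until $\zeta\ge a$;
4. the climb of Lemma 3 to level $b$;
5. outward directions until $\zeta\ge1+\varepsilon$;
6. outward directions until $x_k\in\Omega\cap\{f\le a\}$.

In stages 1, 2 and 6 we have $q_k\le0$. By (7), these stages take $O(\sqrt N)$ steps, so they have probability $e^{-o(N)}$.

In stages 3 and 5 we have $\|g\|\le2s_0$. By (7), each step has length at least $\tau\eta_k/(4s_0)$, and so increases $\zeta$ by at least $\tau^2\eta_k/16$. These stages take at most $C\varepsilon N$ steps and have probability at least $e^{-C\varepsilon N}$.

In stage 4 we use $\gamma=\tau s_0/2$. The points that matter in Lemma 3 are within a distance of $\rho e$ that is independent of $\rho$. There $\|g\|=s(e)+O(1/\rho)$, so we may take $\lambda=\kappa_-+\varepsilon$.

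Thus the run enters $\Omega\cap\{f\le a\}$ within $O(N)$ steps with probability at least $e^{-N\lambda_{\rm in}}$, where $\lambda_{\rm in}=\kappa_-+C\varepsilon$. Fix $\varepsilon$ so that $\lambda_{\rm in}<\lambda_{\rm out}$, and take $x_0\in\Sigma$.

*Case $c<\lambda_{\rm out}$.* Let $c<c'<\lambda_{\rm out}$. With positive probability, the iterates stay within distance $\Delta$ of $\Sigma$ for any prescribed number of steps. It suffices to use outward directions inside $\Sigma$ and inward directions otherwise.

An excursion in $\Omega$ that starts more than $N^2$ iterations before the end of epoch $N$ exceeds $b$ with probability at most $e^{-N\lambda_{\rm out}}+Ce^{-N^2/C}$, by (9). There are at most $e^{c'N}$ such starting times. For each of the remaining $N^2$ times, Lemma 2 gives the bound $e^{-N(b-a)\ln2+o(N)}$. The total is summable in $N$. So, with positive probability, the iterates never leave $\Omega$.

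*Case $c\ge\lambda_{\rm out}$.* Let $\lambda_{\rm in}<c'<\lambda_{\rm out}$. By (17), infinitely many epochs contain a window of $K=\lceil e^{c'N}\rceil$ iterations. Suppose that $P(f(x_k)<\varepsilon)\to1$. Then, with probability tending to 1, at least half of the iterates in the window lie in $\{f<\varepsilon\}$.

These iterates provide at least $K/(CN)$ successive nonoverlapping trials of the route above. Each trial succeeds with conditional probability at least $e^{-N\lambda_{\rm in}}$. So $\Omega\cap\{f\le a\}$ is entered during the window with probability tending to 1. The probability of leaving $\Omega$ again within the window is at most $Ke^{-N\lambda_{\rm out}}\to0$. Hence $f\ge\varepsilon$ at the end of the window with probability tending to 1, a contradiction. □

**Corollary 1.** *Let $M=1$, and assume A2 and A3. Then A4 holds if and only if, for every $f$ satisfying A1 and every $x_0$, some nonincreasing vanishing tolerance sequence gives $f(x_k)\to\min f$ in probability. In that case $\eta_k=1/\sqrt{\ln(k+2)}$ works for all of them.*

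*Proof.* Combine Theorems 1 and 3. For the stated sequence, $c=\infty$. □

## 6 Discrete gradient type algorithms

Let $g_k$ be the forward difference gradient at the fixed center $x_k$, with increment at most $\eta_k$. Let $Q_k$ be any symmetric matrix, computed from the past, with eigenvalues in $[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$. Define $\hat d_k$ as $-Q_k^{-1}g_k$, shortened to length $\Delta$ if necessary. Scalar matrices give the safeguarded spectral gradient directions [14] used in Section 4 of [5]. Safeguarded quasi-Newton matrices are also allowed.

**Corollary 2.** *Assume A1, and take $R$ as in Remark 1. With these directions, Algorithm 1 uses only function values, and Theorems 1 and 2 hold for every $p\in(0,1]$ and $M\ge1$.*

*Proof.* We have $\|g_k-g(x_k)\|\le\sqrt nL\eta_k/2$. Suppose that $\|g(x_k)\|\ge\gamma$ and that $\eta_k$ is small in terms of $\gamma$. Then the cosine of the angle between $\hat d_k$ and $-g(x_k)$ is at least $\sigma_{\min}/(2\sigma_{\max})$, and $\|\hat d_k\|\ge\min\{\Delta,\gamma/(2\sigma_{\max})\}$. This gives A2. □

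**Remark 2.** Our proofs do not cover the extrapolation steps, the moving centers in the finite differences, or the indefinite SR1 matrices of [5]. These variants and the borderline case $c=\kappa D$ remain open.
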